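\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cQ}{\mathcal{Q}}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{Strong Polarization and Error Exponents of Symmetric Finite-Level Quantization Procedures for Polar Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study successive cancellation decoding of polar codes when each message is quantized to at most $D$ levels by an odd, nondecreasing map. Inan and Telatar showed that such procedures polarize in a weak sense, and they found the rate of polarization of one three-level procedure. We prove that all of these procedures polarize strongly. With a single fixed quantizer, every rate below the fraction of perfect channels is achievable. For channels with finite log-likelihood ratios and positive rates below threshold, we then study the exponent $\beta$ in the block error probability $2^{-N^{\beta+o(1)}}$. Saturating quantizers, which include fixed-point min-sum with any word length, have $\beta=\frac12\log_2\frac{1+\sqrt5}{2}$. If the quantizer may vary from one synthetic channel to another, the best exponent is $\frac12-\frac{1+o(1)}{4D\ln2}$ as $D\to\infty$.
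\end{abstract}

\section{Introduction}

Ar{\i}kan's polar transform \cite{Arikan} turns $N=2^n$ uses of a binary-input memoryless symmetric (BMS) channel into $N$ synthetic channels, indexed by words in $\{+,-\}^n$. For large $n$, almost all of them are nearly perfect or nearly useless. Sending data over the former achieves capacity, with block error probability $2^{-N^{1/2+o(1)}}$ \cite{AT}. The successive cancellation decoder computes log-likelihood ratios (LLRs) recursively. If the all-zero word is sent, they evolve as
\begin{equation}\label{eq:llr}
L^-=L\boxplus L',\qquad L^+=L+L',
\end{equation}
where $L'$ is an independent copy of $L$ and $a\boxplus b\triangleq\ln\frac{e^{a+b}+1}{e^a+e^b}$.

A practical decoder quantizes the result of each operation in \eqref{eq:llr}, and so do construction algorithms such as \cite{TV}. This raises two questions.
\begin{enumerate}
\item Do the quantized messages polarize? Hassani and Urbanke \cite{HU} proved that they do for the three-level decoder that keeps only signs. Inan and Telatar \cite[Theorem 2]{IT} proved a weak form for general symmetric quantizers: the probability of the zero message tends to $0$ or $1$, and opposite levels do not both retain mass. To reach strong polarization, in which the sign of the message becomes reliable, they relabel the messages and switch to the three-level decoder. They leave the general question open.
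\item How fast does the error probability decay? For the three-level decoder, the exponent of $N$ was shown to be at least $\frac12\log\frac32$ in \cite{HU}, and exactly $\frac12\log\phi$ in \cite[Theorem 1]{IT}, where $\phi=\frac{1+\sqrt5}2$. Chisnevski, Tal and Shamai \cite{CTS} showed that min-sum decoding keeps the exponent $\frac12$ below a threshold rate, but their message alphabet grows with $N$.
\end{enumerate}
Finite-length designs are studied in, e.g., \cite{Neu}. We know of no exact exponent for a bounded alphabet on a channel with finite LLRs, except for decoders that reproduce the three-level dynamics.

Our main results, for odd nondecreasing quantizers with at most $D$ levels, are the following.
\begin{itemize}
\item[(i)] Every procedure, static or dynamic, polarizes strongly, with no relabeling or switching (Theorem \ref{thm:strong}).
\item[(ii)] Every static procedure polarizes fast, so the fraction of perfect channels is its exact rate threshold (Theorem \ref{thm:fast}).
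\item[(iii)] On channels with finite LLRs, the exponent $\frac12\log\phi$ holds for every saturating quantizer, regardless of $D$. We also find the second-order term at each positive rate below threshold (Theorem \ref{thm:golden} and Corollary \ref{cor:second}).
\item[(iv)] On the same channels and at positive rates below threshold, the best exponent of a dynamic procedure is $\frac12-\frac{1}{4D\ln2}+O(D^{-6/5}\log D)$ (Theorem \ref{thm:opt}).
\end{itemize}

The work closest to (iv) is that of Kanoria and Montanari \cite{KM} on hypothesis testing over trees. Their binary tree corresponds to the single word $++\cdots+$. They give a $D$-ary rule under which the logarithm of the error probability grows by a factor $2(1-1/D)$ per layer. For a fixed irreducible rule, they show that this factor falls short of $2$ by at least an amount exponentially small in $D$. In our setting the optimal factor per $+$ step is $2(1-\frac{1+o(1)}{2D})$. We borrow two of their ideas, as indicated in Section \ref{sec:opt}.

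\section{Notation}

Words over $\{+,-\}$ are written in boldface, and $(-)^k$ consists of $k$ minus signs. $K(\bs s)$ is the number of plus signs in $\bs s$. We write $a\wedge b\triangleq\min\{a,b\}$ and $(a)_+\triangleq\max\{a,0\}$. The base of $\log$ is $2$, and $\Phi$ is the standard normal distribution function. Throughout, $D=2d+1\ge3$.

We use $\Pr$ for probabilities over the channel noise, given the all-zero input. We use $\bP$ and $\bE$ for independent uniform signs $S_1,S_2,\ldots$, and set $\bs S_n\triangleq(S_1,\ldots,S_n)$, $\cF_n\triangleq\sigma(\bs S_n)$ and $K_n\triangleq K(\bs S_n)$.

\section{Static and Dynamic Quantization Procedures}

As in \cite{IT}, the output $Y$ of the BMS channel $W$ has already been quantized. It lies in a symmetric set of at most $D$ real numbers, and $W(y|1)=W(-y|0)$. We call $W$ \emph{regular} if all its LLRs are finite, that is, if $\Pr(Y=y)>0$ implies $\Pr(Y=-y)>0$.

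The symbol $\diamond$ stands for either $\boxplus$ or the min-sum operation $(|a|\wedge|b|)\sign(ab)$. All theorems cover both choices. In both cases $\sign(a\diamond b)=\sign(ab)$, and $|a\diamond b|$ is a nondecreasing function of $|a|$ and $|b|$ that is at most $|a|\wedge|b|$.

\begin{definition}[$D$-level procedures]
Let $\cQ^{(D)}$ be the set of odd nondecreasing maps $\mathbb R\to\mathbb R$ with at most $D$ values, called levels. A $D$-level (dynamic) procedure assigns a map $Q_{\bs s}\in\cQ^{(D)}$ to each nonempty word $\bs s$. Starting from $Y$, it produces the statistics
\[
Y^{\bs s-}=Q_{\bs s-}(Y^{\bs s}\diamond\tilde Y^{\bs s}),\qquad
Y^{\bs s+}=Q_{\bs s+}(Y^{\bs s}+\tilde Y^{\bs s}),
\]
where $\tilde Y^{\bs s}$ is an independent copy of $Y^{\bs s}$. The procedure is static if all $Q_{\bs s}$ equal one map $Q$.
\end{definition}

This includes the dynamic procedures of \cite{IT}, in which the quantizer is chosen from the law of its argument. We picture $Y^{\bs s\bs w}$ as the root of a binary tree whose leaves are independent copies of $Y^{\bs s}$. If $W$ is regular, every $Y^{\bs s}$ has symmetric support.

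Let $p^{\bs s}$, $z^{\bs s}$ and $m^{\bs s}$ be the probabilities that $Y^{\bs s}$ is positive, zero and negative. We drop $\bs s$ when describing a single step. The decoder decides by the sign of $Y^{\bs s}$ and breaks ties at random, so the bit error probability is $P_e^{\bs s}=m^{\bs s}+z^{\bs s}/2$. By the usual genie argument \cite{Arikan}, an information set $\mathcal I$ has block error probability between
\begin{equation}\label{eq:block}
\max_{\bs s\in\mathcal I}P_e^{\bs s}\qquad\text{and}\qquad\sum_{\bs s\in\mathcal I}P_e^{\bs s}.
\end{equation}
We denote by $P_B(N,R)$ the least block error probability over information sets of size at least $RN$.

\begin{definition}[Ceilings and saturating quantizers]
A level $c\ge0$ of a static quantizer $Q$ is a ceiling if $Q(2c)\le c$. We call $Q$ saturating if $Q(c\diamond c)=c$ for every ceiling $c$.
\end{definition}

\begin{example}
Under min-sum, every $Q$ that fixes its own levels is saturating. This covers symmetric fixed-point and floating-point arithmetic with clipping, at any word length. Under $\boxplus$, the sign quantizer of \cite{HU,IT} is saturating. So is rounding to the nearest level when the levels are more than $2\ln2$ apart, because
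\begin{equation}\label{eq:ln2}
0\le|a|\wedge|b|-|a\boxplus b|\le\ln2.
\end{equation}
\end{example}

\section{$D$-Quantized Case}

\subsection{Polarization of Quantized Statistics}

Write $Y_n,P_n,Z_n,M_n$ for $Y^{\bs S_n},p^{\bs S_n},z^{\bs S_n},m^{\bs S_n}$. Weak polarization allows the mass to be split between a positive level and a negative level of different magnitudes. The next lemma shows that such a split produces erasures after a bounded number of steps.

\begin{lemma}\label{lem:collide}
Let $k=\lceil\log d\rceil$ and $\bs w=(-)^k+$. For every $D$-level procedure and every word $\bs s$,
\[
z^{\bs s\bs w}\ge\big((p^{\bs s}\wedge m^{\bs s})/d\big)^{4d}.
\]
\end{lemma}
\begin{proof}
Assume $\mu\triangleq(p^{\bs s}\wedge m^{\bs s})/d>0$. Choose values $a>0>b$ that $Y^{\bs s}$ takes with probability at least $\mu$ each. For $0\le j\le2^k$, let $y_j$ be the root of the tree for $(-)^k$ when the first $j$ leaves equal $b$ and the others equal $a$. Then $|y_j|$ is monotone in $j$, and $y_j$ is zero or has sign $(-1)^j$.

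There are more than $d$ indices and at most $d$ nonzero magnitudes. Hence some $y_j$ is zero, or two consecutive terms have the same magnitude and opposite signs. Either way, $y_i+y_j=0$ for some $i,j$, possibly equal. Each of these two values has probability at least $\mu^{2^k}$, and $2^{k+1}\le4d$.
\end{proof}

\begin{theorem}\label{thm:strong}
For every $D$-level procedure, $(P_n,Z_n,M_n)$ converges almost surely to $(1,0,0)$ or to $(0,1,0)$.
\end{theorem}
\begin{proof}
The first step is from \cite{IT}. Since $z^-\ge2z-z^2$ and $z^+\ge z^2$, the process $Z_n$ is a bounded submartingale and has a limit $Z_\infty$. Minus steps occur infinitely often, so $Z_\infty\ge2Z_\infty-Z_\infty^2$. Thus $Z_\infty\in\{0,1\}$.

Fix $\epsilon>0$ and take $\bs w$ from Lemma \ref{lem:collide}. Almost surely, if $P_n\wedge M_n\ge\epsilon$ for infinitely many $n$, then infinitely many of these times are followed by $\bs w$. This is the conditional Borel--Cantelli lemma \cite[Section 12.15]{Williams}, applied along each residue class modulo the length of $\bs w$. In that case Lemma \ref{lem:collide} gives $Z_\infty>0$. Therefore $P_n\wedge M_n\to0$ almost surely on $\{Z_\infty=0\}$.

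On this event the only possible limit points of $M_n$ are $0$ and $1$, so eventually $M_n\notin(\frac14,\frac12]$. A minus step gives $M_{n+1}\le2P_nM_n\le\frac12$, and any step gives $M_{n+1}\le2M_n$. After a late enough minus step, $M_n$ therefore stays at most $\frac14$. Hence $M_n\to0$.
\end{proof}

We set $\cG\triangleq\{P_n\to1\}$. Its probability $\gamma\triangleq\bP(\cG)$ is the fraction of perfect channels.

\subsection{Rate of Polarization}

To use \eqref{eq:block}, we need $P_e^{\bs S_n}=o(2^{-n})$ on $\cG$. For dynamic procedures this can fail.

\begin{example}
Take $\diamond=\boxplus$, levels $\{0,\pm1,\pm3\}$, and $Y$ uniform on $\{0,3\}$. Let $e_n=\Pr(Y_n\ne3)$ and $\epsilon_n=(n+3)^{-2}$. At a minus step, send $1\boxplus1$, $1\boxplus3$, $3\boxplus3$ to $0,1,3$. At a plus step, send the sums $0,1,2$ to $0$ and the sum $6$ to $3$. Send the sums $3$ and $4$ to $1$ if $e_n\le\epsilon_n$, and to $3$ otherwise.

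Then $e_{n+1}=e_n^2$ at a plus step with $e_n>\epsilon_n$, and $e_{n+1}=2e_n-e_n^2$ in all other cases. So $\bE[Z_n]\le\bE[e_n]\le\frac12+\sum_j\epsilon_j<1$, and $\gamma>0$. But $e_n\ge\epsilon_n^2$ by induction, and $Z_{n+1}\ge e_n^2\ge(n+3)^{-8}$ on every path.
\end{example}

A static quantizer cannot behave in this way. The next two theorems are proved in Appendices \ref{pf:fast} and \ref{pf:golden}.

\begin{theorem}\label{thm:fast}
There is a $\beta>0$, depending only on $D$, such that for every static $D$-level procedure, almost surely on $\cG$,
\[
1-P_n\le2^{-2^{\beta n}}\quad\text{for all large }n.
\]
Consequently $P_B(N,R)\le N2^{-N^\beta}$ for $R<\gamma$ and large $N$, whereas $\liminf_NP_B(N,R)\ge\frac12$ for $R>\gamma$.
\end{theorem}

\begin{theorem}\label{thm:golden}
Let $W$ be regular and let $Q$ be static and saturating. Almost surely on $\cG$, both $\log\log(1/Z_n)$ and $\log\log(1/M_n)$ equal
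\[
K_n\log\phi+O(1)\qquad\text{as }n\to\infty.
\]
The implied constant may depend on the sample path.
\end{theorem}

Some assumption on $W$ is needed here, already for three levels, since $M_n=0$ on an erasure channel. The precision of Theorem \ref{thm:golden} gives a quantized analogue of the rate-dependent expansion in \cite{HMTU}.

\begin{corollary}\label{cor:second}
Under the assumptions of Theorem \ref{thm:golden}, for $0<R<\gamma$,
\begin{multline*}
\log\log\frac1{P_B(2^n,R)}\\
=\frac{\log\phi}2\Big(n+\sqrt n\,\Phi^{-1}\Big(1-\frac R\gamma\Big)\Big)+o(\sqrt n).
\end{multline*}
\end{corollary}
\begin{proof}
The event $\cG$ can be approximated by events in $\cF_j$, and these are independent of $K_n-K_j$. So the central limit theorem for $K_n$ also holds conditionally on $\cG$. Outside $\cG$, we have $P_e^{\bs S_n}\to\frac12$. By Theorem \ref{thm:golden}, for every real $x$,
\[
\bP\Big(P_e^{\bs S_n}\le2^{-\phi^{(n+x\sqrt n)/2}}\Big)\to\gamma\,(1-\Phi(x)).
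\]
Apply \eqref{eq:block} with $x$ on either side of $\Phi^{-1}(1-R/\gamma)$.
\end{proof}

Thus clipping the min-sum decoder at any finite value lowers its exponent from $\frac12$ to $\frac12\log\phi\approx0.347$.

\section{Optimal Rate of Polarization}\label{sec:opt}

Extra levels do improve the exponent if the messages are rescaled. Let $C_D(W)$ be the supremum of $\gamma$ over all $D$-level procedures, and define
\[
\beta_D(W,R)\triangleq\sup\ \liminf_{n\to\infty}\frac1n\log\log\frac1{P_B(2^n,R)},
\]
with the supremum over the same procedures.

\begin{theorem}\label{thm:opt}
Let $W$ be regular and $0<R<C_D(W)$. Then
\begin{equation}\label{eq:sharp}
\beta_D(W,R)=\frac12-\frac1{4D\ln2}+O\big(D^{-6/5}\log D\big),
\end{equation}
with an absolute implied constant. Moreover, for every odd $D\ge3$,
\begin{equation}\label{eq:allD}
\tfrac12\log\Big(2-\frac2{D+1}\Big)\le\beta_D(W,R)\le\tfrac14\log\Big(4-\frac2D\Big).
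\end{equation}
The upper bounds also hold with $\limsup$ in place of $\liminf$.
\end{theorem}

Since $5/3>\phi$, five levels already beat every saturating quantizer.

\subsection{Upper Bound}

We measure a statistic by the area under the tradeoff curve of its two error exponents. For binary messages this area is essentially the product of the two exponents, which is the quantity used in \cite[Lemma 3.2]{KM}.

A \emph{staircase} is a nonincreasing, right-continuous function $[0,\infty)\to[0,\infty)$ with bounded support and at most $D-1$ positive values. The following inequality is proved in Appendix \ref{pf:area}.

\begin{lemma}\label{lem:area}
There are numbers $\epsilon_D\in[\frac1{2D},\frac1D]$, with $\epsilon_D=\frac1D-O(D^{-6/5}\log D)$, for which the following holds. If two staircases $F$ and $G$ satisfy
\begin{equation}\label{eq:mid}
G\Big(\frac{t+t'}2\Big)\le\frac{F(t)+F(t')}2\qquad\text{for all }t,t'\ge0,
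\end{equation}
then $\int G\le(1-\epsilon_D)\int F$.
\end{lemma}

\begin{lemma}\label{lem:converse}
Let $W$ be regular and $\rho\triangleq4(1-\epsilon_D)$. There is a constant $C=C(W,D)$ such that, for every $D$-level procedure, every $n\ge1$ and every $\bs s\in\{+,-\}^n$,
\[
\log(1/P_e^{\bs s})\le C\sqrt n\,\rho^{K(\bs s)/2}.
\]
\end{lemma}
\begin{proof}
Put $\delta=\log D$. Let $\pi$ be the law of a statistic and $x^*$ a most likely value, so that $\pi(x^*)\ge2^{-\delta}$. With $x$ ranging over the support of $\pi$, define
\begin{gather*}
u(x)=\log\frac{\pi(x^*)}{\pi(x)},\qquad\Lambda=\max_x\log\frac{\pi(x)}{\pi(-x)},\\
F(t)=\min\{u(-x):u(x)\le t\},\qquad A=\int_0^\infty F.
\end{gather*}
Taking $x=\pm x^*$ shows that $F\le\Lambda$ and that $F(t)=0$ for $t\ge\Lambda$. So $F$ is a staircase. Removing a strip of width $2\delta$ along each axis gives
\begin{equation}\label{eq:strip}
A\le\int_0^\infty\big(F(t+2\delta)-2\delta\big)_+dt+4\delta\Lambda.
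\end{equation}

Consider a plus step. If $(x,x')$ produces $y$, then $(-x,-x')$ produces $-y$. It follows that $\Lambda^+\le2\Lambda$ and, for both choices of sign,
\[
u^+(\pm y)\le-\log\pi^+(\pm y)\le u(\pm x)+u(\pm x')+2\delta.
\]
Hence $F^+(t+t'+2\delta)\le F(t)+F(t')+2\delta$. The staircase $G(t)=\frac12(F^+(2t+2\delta)-2\delta)_+$ therefore satisfies \eqref{eq:mid}. By \eqref{eq:strip} and Lemma \ref{lem:area},
\[
A^+\le4\int G+4\delta\Lambda^+\le\rho A+4\delta\Lambda^+.
\]

At a minus step, negating one input negates the output, so $\Lambda^-\le\Lambda$. The input pairs $(\pm x,x^*)$ give $F^-(t+2\delta)\le F(t)+2\delta$. By \eqref{eq:strip}, $A^-\le A+4\delta\Lambda^-$.

Let $A_0$ and $\Lambda_0$ be the values for $W$. Since $\rho\ge2$, induction gives
\[
A^{\bs s}\le(A_0+4n\delta\Lambda_0)\,\rho^{K(\bs s)}.
\]
Finally, if $t>\sqrt A$, then $F(t)\le A/t<t$. So some $x$ has $u(x)\le t$ and $u(-x)\le t$. One of $\pm x$ is nonpositive, which gives $P_e\ge2^{-t-\delta-1}$. Letting $t$ decrease to $\sqrt A$ completes the proof.
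\end{proof}

By Chebyshev's inequality, any set of at least $RN$ words contains one with $K(\bs s)\le n/2+O(\sqrt n)$. Lemma \ref{lem:converse} and \eqref{eq:block} then bound the exponent by
\[
\tfrac14\log\rho=\tfrac12+\tfrac14\log(1-\epsilon_D).
\]
This proves the upper bounds in \eqref{eq:sharp} and \eqref{eq:allD}.

\subsection{Lower Bound}

We use integer labels, min-sum at the minus steps, and a periodic sequence of rounding rules at the plus steps.

\begin{definition}[Cycles and their gain]
Let $\cJ_0=\{-k,\ldots,k\}$ with $1\le k\le d$. Take odd nondecreasing maps $q_1,\ldots,q_\ell:\mathbb Z\to\mathbb Z$ and put $\cJ_i=q_i(\cJ_{i-1}+\cJ_{i-1})$. Let $\Gamma$ be the function computed by the binary tree whose $i$th layer applies $q_i(x+x')$. The maps form a cycle if
\begin{itemize}
\item[(i)] $|\cJ_i|\le D$ for all $i$, and $\cJ_\ell\subseteq\cJ_0$;
\item[(ii)] all nodes of the tree are positive when all leaves equal $1$.
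\end{itemize}
The cycle has gain $\lambda$ if there is a nonincreasing $\psi:\cJ_0\to[0,\infty)$ with $\psi(k)=0<\psi(0)$ such that, for all $y_i\in\cJ_0$,
\begin{equation}\label{eq:gain}
\sum_{i=1}^{2^\ell}\psi(y_i)\ge\lambda^\ell\,\psi\big(\Gamma(y_1,\ldots,y_{2^\ell})\big).
\end{equation}
\end{definition}

An induction based on \eqref{eq:gain}, with $\ell=1$ and linear $\psi$, appears in \cite[Lemma 4.1]{KM}. The next lemma extends it to cycles interleaved with minus steps.

\begin{lemma}\label{lem:gain}
Let $W$ be regular and $0<R<C_D(W)$. If there is a cycle with gain $\lambda>1$, then $\beta_D(W,R)\ge\frac12\log\lambda$.
\end{lemma}

\begin{lemma}\label{lem:cycle}
There exist
\begin{itemize}
\item[(i)] for every odd $D\ge3$, a cycle with gain $2-\frac2{D+1}$;
\item[(ii)] for large odd $D$, a cycle with gain $2-\frac1D-O(D^{-3/2})$.
\end{itemize}
\end{lemma}

The proofs are in Appendices \ref{pf:gain} and \ref{pf:cycle}. The cycle in (ii) rounds alternately away from zero and toward zero, so that two steps together cost only one rounding error. The two lemmas give the lower bounds in \eqref{eq:sharp} and \eqref{eq:allD}, and Theorem \ref{thm:opt} follows.

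We have not determined $\beta_D(W,R)$ exactly for fixed $D$, nor the exact exponent of static quantizers that are not saturating.

\appendix

\subsection{Proof of Theorem \ref{thm:fast}}\label{pf:fast}

We start with a version of the bootstrapping argument of \cite{AT,Tal}.

\begin{lemma}\label{lem:boot}
Let $X_n\in[0,\infty]$ and $\xi_n\in[1,\infty)$ be adapted to a filtration. Suppose that the $\xi_n$ are identically distributed, that each is independent of the past, and that $\bP(\xi_1>1)>0$. Put $\Pi_n=\xi_1\cdots\xi_n$ and fix $C>0$. Almost surely, if $\limsup X_n=\infty$ and $X_{n+1}\ge\xi_{n+1}X_n-C$ for all large $n$, then $\liminf X_n/\Pi_n>0$.
\end{lemma}
\begin{proof}
The variable $V_k=\sum_{j>k}\Pi_k/\Pi_j$ is independent of the past up to time $k$. Its mean $v$ is finite and does not depend on $k$. Let $\tau_i$ be the first $k\ge i$ with $X_k\ge i^2$. By Markov's inequality,
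\[
\bP(\tau_i<\infty,\ CV_{\tau_i}\ge i^2)\le Cv/i^2.
\]
By the Borel--Cantelli lemma, almost surely on $\{\limsup X_n=\infty\}$ there are arbitrarily large $k$ with $X_k>CV_k$. For a large such $k$, the recursion gives $X_n/\Pi_n\ge(X_k-CV_k)/\Pi_k$ for all $n\ge k$.
\end{proof}

\emph{Step 1: the mass settles between two ceilings.} For a ceiling $c$, let $T_n^c=\Pr(|Y_n|>c)$. We have $Q(c)\le Q(2c)\le c$. So the magnitude of an output can exceed $c$ only if both input magnitudes do at a minus step, or at least one does at a plus step. Thus
\begin{equation}\label{eq:T}
t^-\le t^2,\qquad t^+\le2t-t^2.
\end{equation}
Hence $T_n^c$ is a bounded supermartingale. The minus steps force its limit to be $0$ or $1$.

Zero and the top level are ceilings. Let $\cG_c$ be the part of $\cG$ on which $c$ is the least ceiling with $T_n^c\to0$. Up to a null set, these events with $c>0$ partition $\cG$. Fix $c$ with $\bP(\cG_c)>0$, and let $c'$ be the preceding ceiling. Since $M_n\to0$ on $\cG$, almost surely on $\cG_c$,
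\begin{equation}\label{eq:band}
\Pr(c'<Y_n\le c)\to1.
\end{equation}

\emph{Step 2: an invariant interval.} The map $f(x)=Q(x\diamond x)$ is nondecreasing on $[0,\infty)$, and $f(c)\le c$. Its iterates starting from $c$ therefore decrease to a fixed point $b$ within $d$ steps. If all leaves of the tree for $(-)^d$ have magnitude at most $c$, its root has magnitude at most $b$. The word $(-)^d$ occurs infinitely often, so \eqref{eq:band} forces $b>c'$.

As $Q(b)\ge Q(b\diamond b)=b$, both quantized operations map $[b,c]\times[b,c]$ into $[b,c]$. So $e_n\triangleq\Pr(Y_n\notin[b,c])$ satisfies
\begin{equation}\label{eq:double}
e_{n+1}\le2e_n.
\end{equation}
A level $x\in(c',b)$ is not a ceiling, so $Q(2x)>x$. By monotonicity, $d$ plus steps take any levels in $(c',c]$ at the leaves to a root in $[b,c]$. Such runs also occur infinitely often. Hence $\liminf e_n=0$ almost surely on $\cG_c$.

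\emph{Step 3: a word that corrects one error.} Let $\bs w=(-)^{d+1}++$, of length $\ell=d+3$. Suppose that at most one leaf of its tree lies outside $[b,c]$. Each node of the first layer has an input in $[b,c]$, so its magnitude is at most $c$. After $d$ more minus steps, the four remaining nodes have magnitude at most $b$. At least three of them lie in $[b,c]$, and so equal $b$.

The first plus step now gives one node in $[b,c]$ and one in $[0,c]$. The second gives a root in $[Q(b),Q(2c)]\subseteq[b,c]$. Therefore $e_{n+\ell}\le4^\ell e_n^2$ whenever $\bs w$ follows time $n$.

\emph{Step 4: conclusion.} Let $X_j=\log(1/e_{j\ell})$. Let $\xi_j=2$ if the $j$th block of $\ell$ signs is $\bs w$, and $\xi_j=1$ otherwise. By \eqref{eq:double} and Step 3, $X_{j+1}\ge\xi_{j+1}X_j-2\ell$. By Step 2, $\limsup X_j=\infty$ on $\cG_c$. Lemma \ref{lem:boot}, the strong law of large numbers and \eqref{eq:double} give
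\[
\liminf_n\frac1n\log\log\frac1{e_n}\ge\frac{2^{-\ell}}{\ell}
\]
almost surely on $\cG_c$. As $1-P_n\le e_n$, we may take any positive $\beta<2^{-\ell}/\ell$. The statements on $P_B$ follow from \eqref{eq:block} and Theorem \ref{thm:strong}. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:golden}}\label{pf:golden}

We work on $\cG_c$ and keep the notation of Appendix \ref{pf:fast}. Saturation gives $b=c$ and $Q(c\diamond c)=Q(c)=Q(2c)=c$. Thus $e_n=\Pr(Y_n\ne c)\to0$. Below, $C_1,C_2,C_3$ are positive and finite, and may depend on the sample path.

\emph{Lower bound.} Let $\mu_n=\Pr(Y_n=-c)$. For large $n$ we have $\Pr(Y_n=c)\ge\frac12$, and then $\mu_n>0$ by regularity. The input pairs $\{c,-c\}$ and $\{0,-c\}$ give
\[
z^+\ge\mu,\qquad\mu^+\ge z\mu,\qquad\mu^-\ge\mu,
\]
and always $z^-\ge z$. So $\Psi=\log\frac1z+\phi\log\frac1\mu$ is finite after a late plus step. Since $1+\phi=\phi^2$, it satisfies $\Psi^+\le\phi\Psi$ and $\Psi^-\le\Psi$ from then on. Hence, for large $n$,
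\begin{equation}\label{eq:low}
Z_n\wedge M_n\ge Z_n\wedge\mu_n\ge2^{-C_1\phi^{K_n}}.
\end{equation}

\emph{Upper bound.} Apply Lemma \ref{lem:boot} to $\log(1/T_n^c)$, with $\xi=2$ at minus steps and $\xi=1$ at plus steps. By \eqref{eq:T}, $\log(1/T_n^c)\ge C_22^{n-K_n}$ for large $n$. Since $K_n/n\to\frac12$ and $\phi<2$, comparison with \eqref{eq:low} shows that eventually $T_n^c\le\mu_n^2\le M_ne_n$.

Suppose one input of a plus step equals $c$. The output is then $c$ unless the other input is negative or exceeds $c$. It is nonnegative unless the other input is below $-c$. So, for large $n$,
\begin{align*}
e^+&\le e^2+2m+2t\le e^2+4m,& e^-&\le2e,\\
m^+&\le2me+2t\le4me,& m^-&\le2m.
\end{align*}
Let $X=\log\frac1e\wedge\frac1\phi\log\frac1m$, which tends to infinity. We get $e^+\le5\cdot2^{-\phi X}$ and $m^+\le4\cdot2^{-\phi^2X}$. Thus $X^+\ge\phi X-3$ and $X^-\ge X-1$. Lemma \ref{lem:boot} gives $Z_n+M_n\le e_n\le2^{-C_3\phi^{K_n}}$ for large $n$. Together with \eqref{eq:low}, this proves the theorem. \hfill$\square$

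\subsection{Proof of Lemma \ref{lem:area}}\label{pf:area}

We may assume $F\ne0$. Let $H$ be the greatest convex minorant of $F$. It is piecewise linear and agrees with $F$ at its vertices $0=a_0<\cdots<a_r$. All of $F,G,H$ vanish on $[a_r,\infty)$. Moreover, $H$ is a nonnegative combination of the \emph{hinges} $(a_i-t)_+$. Put
\[
U=F-H\ge0,\quad A=\int F,\quad\hat A=\int H,\quad B=\int G.
\]

\emph{Step 1: distance from convexity.} Let $t\in[a_{i-1},a_i]$ and let $a$ be the nearer endpoint. Applying \eqref{eq:mid} to $a$ and $2t-a$ gives $G(t)\le H(t)+\frac12U(2t-a)$. Integrating over both halves of each interval, we obtain $B\le\hat A+\frac12(A-\hat A)$. Equivalently,
\begin{equation}\label{eq:stab}
A-\hat A\le2(A-B).
\end{equation}
This is the one-dimensional case of an inequality in \cite{HST}.

\emph{Step 2: a bound for all $D$.} The jumps of $F$ cut $[0,a_r]$ into at most $D-1$ intervals. The left Riemann sum of $H$ on them is at most $A$. Consider a hinge $(a-t)_+$ with $a\le a_r$, and let $l_j$ be the lengths of the pieces into which $[0,a]$ is cut. The left sum of this hinge is at least
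\[
\frac{a^2}2+\frac12\sum_jl_j^2\ge\frac D{D-1}\cdot\frac{a^2}2.
\]
By linearity, $\hat A\le(1-1/D)A$. With \eqref{eq:stab}, this gives $A-B\ge A/(2D)$.

\emph{Step 3: smoothing.} Put $\sigma=D^{-3/5}$ and $\tau=D^{-4/5}$. List the jumps of $G$ and the points $e^{j\tau}$, $j\in\mathbb Z$, in increasing order as $(t_i)_{i\in\mathbb Z}$. For a function $g\ge0$, define
\begin{gather*}
\bar g(t)=\frac1{2\sigma}\int_{-\sigma}^{\sigma}g((1+x)t)\,dx,\\
\Sigma(g)=\sum_i(t_i-t_{i-1})\,g(t_i).
\end{gather*}
Then $\int\bar g=\kappa\int g$, where $\kappa=\frac1{2\sigma}\ln\frac{1+\sigma}{1-\sigma}\le1+\sigma^2$. Averaging \eqref{eq:mid} over the pairs $(1\pm x)t$ gives $G\le\bar F$. Since $\bar F$ is continuous and $G$ is constant on each $[t_{i-1},t_i)$,
\begin{equation}\label{eq:split}
B\le\Sigma(\bar F)=\Sigma(\bar H)+\Sigma(\bar U).
\end{equation}

For a hinge $g=(a-t)_+$, we have $\int g-\Sigma(g)=\frac12\sum_jl_j^2$, where the $l_j$ are now the lengths of the pieces into which the $t_i$ cut $[0,a]$. At most $J\triangleq D+1+\tau^{-1}\ln(1/\tau)$ of these pieces are needed to cover $[\tau a,a]$. By the Cauchy--Schwarz inequality, $\Sigma(g)\le(1-\eta)\int g$ with $\eta\triangleq(1-\tau)^2/J$. The function $\bar H$ is a nonnegative mixture of hinges, so
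\begin{equation}\label{eq:H}
\Sigma(\bar H)\le(1-\eta)\kappa\hat A.
\end{equation}

For the other term, let $I(x)$ be the set of $i$ with $\frac x{1+\sigma}\le t_i\le\frac x{1-\sigma}$. Then
\[
\Sigma(\bar U)=\int_0^\infty\frac{U(x)}{2\sigma}\sum_{i\in I(x)}\frac{t_i-t_{i-1}}{t_i}\,dx.
\]
We have $(t_i-t_{i-1})/t_i\le\ln(t_i/t_{i-1})\le\tau$. By telescoping, the inner sum is at most $\ln\frac{1+\sigma}{1-\sigma}+\tau$. Hence
\begin{equation}\label{eq:U}
\Sigma(\bar U)\le\Big(\kappa+\frac\tau{2\sigma}\Big)(A-\hat A).
\end{equation}

\emph{Step 4: conclusion.} From \eqref{eq:split}--\eqref{eq:U}, followed by \eqref{eq:stab},
\begin{align*}
B&\le\kappa(1-\eta)A+\Big(\kappa\eta+\frac\tau{2\sigma}\Big)(A-\hat A)\\
&\le(1-\eta+\sigma^2)A+\Big(2\kappa\eta+\frac\tau\sigma\Big)(A-B).
\end{align*}
Together with Step 2, this gives $A-B\ge\epsilon_DA$ for
\[
\epsilon_D\triangleq\max\Big\{\frac1{2D},\ \frac{\eta-\sigma^2}{1+2\kappa\eta+\tau/\sigma}\Big\}\le\frac1D.
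\]
The asymptotic claim follows from $\eta=\frac1D-O(D^{-6/5}\log D)$, $\sigma^2=D^{-6/5}$ and $\tau/\sigma=D^{-1/5}$. \hfill$\square$

\subsection{Proof of Lemma \ref{lem:gain}}\label{pf:gain}

\emph{The procedure.} Take a procedure with $\gamma>R$ and run it for $n_0$ steps. In the last of these steps, replace the output $y$ by the label $k\sign(y)$. From then on, use $q_1,\ldots,q_\ell$ periodically at the plus steps, and min-sum at the minus steps. To realize this as a $D$-level procedure, represent the label $y$ by the level $2y$. By \eqref{eq:ln2}, rounding to the nearest current level turns either choice of $\diamond$ into min-sum.

Divide the time after $n_0$ into epochs, each ending with its $\ell$th plus step. Their lengths $\nu_1,\nu_2,\ldots$ are i.i.d.\ with mean $2\ell$, and are independent of $\cF_{n_0}$. Let $L_i$ be the largest number such that, after $i$ epochs, every label $y$ has probability at most $2^{-L_i\psi(y)}$. It is finite by regularity. In terms of the original procedure,
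\begin{equation}\label{eq:L0}
L_0\ge\frac1{\psi(-k)}\log\frac1{1-P_{n_0}}.
\end{equation}

\emph{One epoch.} Descend from the root of the tree of epoch $i$. Follow both inputs at a plus node, and the smaller input at a minus node. This selects $2^\ell$ distinct leaves, with labels $y_1,\ldots,y_{2^\ell}$. The min-sum of two numbers is at least their minimum, and the $q_j$ are nondecreasing. So the label $y$ of the root is at least $\Gamma(y_1,\ldots,y_{2^\ell})$. By \eqref{eq:gain}, $\sum_j\psi(y_j)\ge\lambda^\ell\psi(y)$.

A union bound over the selected leaves and their labels shows that the root equals $y$ with probability at most
\[
(2^{\nu_i}D)^{2^\ell}\,2^{-\lambda^\ell L_{i-1}\psi(y)}.
\]
Hence $L_i\ge\lambda^\ell L_{i-1}-C\nu_i$, where $C$ depends only on $D$, $\ell$ and $\psi$.

\emph{Iteration.} It follows that $L_i\ge\lambda^{\ell i}(L_0-V)$, where $V=C\sum_{j\ge1}\nu_j\lambda^{-\ell j}$. The variable $V$ is almost surely finite, and its law does not depend on $n_0$. The right side of \eqref{eq:L0} tends to infinity on an event of probability $\gamma>R$. So we can fix $n_0$ with $\bP(L_0\ge V+1)>R$.

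By time $n$, the number of completed epochs is $i=\lfloor(K_n-K_{n_0})/\ell\rfloor$. If all leaves of the unfinished epoch are positive, so is its root, by condition (ii) and monotonicity. On $\{L_0\ge V+1\}$ we thus have
\[
P_e^{\bs S_n}\le2^nD\,2^{-\psi(0)\lambda^{\ell i}}.
\]
Since $K_n/n\to\frac12$ almost surely, the lemma follows from \eqref{eq:block}. \hfill$\square$

\subsection{Proof of Lemma \ref{lem:cycle}}\label{pf:cycle}

(i) Take $k=d$, $\ell=1$, $q_1(s)=\sign(s)\lceil|s|/2\rceil$ and $\psi(y)=d-y$. Let $y=q_1(y_1+y_2)$. If $y\ge0$, then $y_1+y_2\le2y$, so $\psi(y_1)+\psi(y_2)\ge2\psi(y)$. If $y<0$, then $y_1+y_2\le2y+1$ and $\psi(y)\ge d+1$, so
\[
\psi(y_1)+\psi(y_2)\ge2\psi(y)-1\ge\Big(2-\frac1{d+1}\Big)\psi(y).
\]

(ii) Put $r=\lceil\sqrt d\,\rceil$, $k=d-r$, $\theta=1+1/r$ and
\[
\alpha=1-\frac{(r+1)\theta}{2k}.
\]
Take $d$ large enough that $k\ge r$ and $\alpha\ge\frac12$. Define three odd nondecreasing maps.
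\begin{itemize}
\item $q_A(s)=s+\sign(s)$ if $s$ is odd and $|s|>2r$, and $q_A(s)=s$ otherwise.
\item $q_B(s)$ is the integer nearest to $s/4$, with ties broken toward zero.
\item $q_C(y)$ is the element of $\cJ_0$ nearest to $y/\alpha$, with ties broken away from zero.
\end{itemize}
The cycle has length $\ell=2r$. It repeats the pair $q_A,q_B$ a total of $r$ times, with the last $q_B$ replaced by $q_C\circ q_B$. On $\{-2k,\ldots,2k\}$, the map $q_A$ takes $2k+1+2r=D$ values. The outputs of $q_B$ lie in $\cJ_0$. All-one leaves give the values $2,1,2,1,\ldots$, and $q_C(1)\ge1$. So this is a cycle.

For real $y$ and $a\ge0$, let
\[
\psi_a(y)=(a-y)_++\tfrac1r(-y)_+.
\]
This function is convex, nonincreasing and $2$-Lipschitz. Checking $y\ge0$ and $y<0$ separately gives
\begin{equation}\label{eq:shift}
\psi_a(y+\tfrac12)\ge\psi_{a-\theta/2}(y)\qquad\text{for }a\ge\theta/2.
\end{equation}

\emph{Two layers.} For $y_1,\ldots,y_4\in\cJ_0$, put $s_1=y_1+y_2$, $s_2=y_3+y_4$, $s=q_A(s_1)+q_A(s_2)$ and $y=q_B(s)$. We claim that
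\begin{equation}\label{eq:two}
\frac14\sum_{i=1}^4\psi_a(y_i)\ge\psi_a(y+\tfrac12).
\end{equation}
Let $\bar y=(s_1+s_2)/4$. By convexity, the left side is at least
\begin{equation}\label{eq:jensen}
\tfrac12\psi_a(s_1/2)+\tfrac12\psi_a(s_2/2)\ge\psi_a(\bar y).
\end{equation}
So \eqref{eq:two} holds whenever $s_1+s_2\le4y+2$. The definition of $q_B$ gives $s\le4y+2$ always, and $s\le4y+1$ if $s<0$. There are four cases.
\begin{itemize}
\item If $q_A$ decreases neither $s_1$ nor $s_2$, then $s_1+s_2\le s\le4y+2$.
\item If it decreases both, then $s$ is negative and even. So $s\le4y$ and $s_1+s_2=s+2\le4y+2$.
\item If it decreases exactly one and $s<0$, then $s_1+s_2\le s+1\le4y+2$.
\item If it decreases exactly one, say $s_1$, and $s\ge0$, then $s_1<-2r$, $s_2>2r$ and $\bar y\le y+\frac34$.
\end{itemize}
In the last case, the second term of $\psi_a$ leaves a slack of $(|s_1|\wedge s_2)/(4r)\ge\frac12$ in \eqref{eq:jensen}. By the Lipschitz property,
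\[
\psi_a(\bar y)+\tfrac12\ge\psi_a(\bar y-\tfrac14)\ge\psi_a(y+\tfrac12).
\]
This proves \eqref{eq:two}.

\emph{The whole cycle.} Now let $y$ be the root before $q_C$ is applied, and let $y'=q_C(y)$. Using \eqref{eq:two} and \eqref{eq:shift} $r$ times gives
\[
4^{-r}\sum_{i=1}^{4^r}\psi_k(y_i)\ge\psi_{k-r\theta/2}(y).
\]
If $y'<k$, then $y\le\alpha y'+\frac12$. By \eqref{eq:shift}, the right side is then at least $\psi_{\alpha k}(\alpha y')=\alpha\psi_k(y')$. If $y'=k$, the same bound holds because $\psi_k(k)=0$. So \eqref{eq:gain} holds with $\psi=\psi_k$ and $\lambda=2\alpha^{1/(2r)}$.

Finally, $1-\alpha=\frac rD\big(1+O(D^{-1/2})\big)$. Hence $\ln(\lambda/2)=-\frac1{2D}+O(D^{-3/2})$, which is the stated gain. \hfill$\square$

\end{document}
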